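# What known dynamics are worth: Reducing communicating MDPs to the case of known transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Saber, Pesquerel, Maillard and Talebi studied communicating Markov decision processes (MDPs) with known transitions and unknown rewards, and left open how much regret this knowledge saves. We show that the general problem reduces to this special case, and we determine the saving on both the $\sqrt T$ and the $\log T$ scales.

First, we turn any learner for known dynamics, used as a black box, into a learner for unknown dynamics. The inner learner faces extra reward noise of the size of the bias span $\mathrm{sp}(h)$. Its regret is preserved up to a factor $1+o(1)$ and a term of order $T^{2/5}$. Hence one learner that is never told the kernel has, for every kernel and after a polynomial burn-in, at most $(1+o(1))(1+2\,\mathrm{sp}(h))$ times the minimax regret of learners that know that kernel. This factor is optimal up to an absolute constant.

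Second, we prove that the optimal logarithmic constant for unknown dynamics equals that of a known-dynamics problem whose reward variances are increased by the variances of the bias. The equality holds up to a factor arbitrarily close to one and an additive term that does not depend on the gaps. No result involves a mixing time.

**Keywords:** Average-reward MDP, regret minimization, known dynamics, black-box reduction, regret lower bound

## 1. Introduction

A learner in an MDP is uncertain about what its actions pay and about where they lead. The second uncertainty looks much more serious. With known transitions, the gain of each policy is a known linear function of the mean rewards, and the problem resembles a structured bandit. With unknown transitions, the learner does not even know which visit frequencies are feasible, and a small change of the kernel can change the recurrent classes of a policy.

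Saber et al. (2023) designed a learner for the first situation. They listed several kinds of prior knowledge: the exact kernel, part of it, its supports, or an approximation. They also observed that the benefit of such knowledge had not been quantified. We address this question: *how much more regret must a learner suffer because it does not know the dynamics?*

Comparing worst-case rates does not answer it. A learner that knows the kernel can exploit the particular structure of that kernel, and may do far better than the worst case. We therefore compare the two problems directly, without solving either.

**Contributions** We show that, to first order, ignorance of the dynamics acts as additional reward noise.

- We give a finite-time reduction, `SHARE`, from unknown to known dynamics (Theorem 7). It runs the given learner once, with no restarts and no bonuses, and loses a factor arbitrarily close to one.
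- We deduce that knowing a kernel improves on its minimax regret by a factor of at most about $1+2\,\mathrm{sp}(h)$, whatever the numbers of states and actions (Corollary 8). The order of this factor is optimal (Proposition 9).
- We determine to first order the optimal logarithmic constant under each kind of prior knowledge listed above (Theorem 10). It is the value of an explicit convex program for known dynamics. Knowing a transition law exactly removes one variance term from the program. Knowing its support, or an approximation of it, removes nothing.

Both theorems rest on a dimension-free inequality that transfers invariant measures from one kernel to another (Proposition 3).

**Related work** For unknown dynamics, Jaksch et al. (2010) gave finite-time bounds in communicating MDPs. Boone and Zhang (2024) reached the minimax rate tractably, up to logarithms. Zamir et al. (2026a) obtained variance-dependent bounds, and Zamir et al. (2026b) removed the logarithms in the episodic case. These works do not compare with the best learner for a given kernel. Boone and Maillard (2025) identified the optimal logarithmic constant through an optimization over alternative models, and Boone (2025) attained it.

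The closest reductions we know concern episodic MDPs with adversarial rewards. Jin et al. (2021) and, in black-box form, Schlisselberg et al. (2026) restart a known-dynamics algorithm with bonuses whenever a count doubles. The number of restarts and the sum of the bonuses then grow with the number of pairs, whatever the inner learner achieves. In episodic policy identification, Narang et al. (2024) showed that the complexity due to rewards alone does not suffice under unknown transitions. They recovered it up to horizon factors, logarithms and additional terms.

Several of our ingredients are borrowed:

- potential-based shaping (Ng et al., 1999), whose error here is a product of two errors, as in doubly robust evaluation (Jiang and Li, 2016);
- feeding a learner from queues of samples (Joulani et al., 2013);
- exploring by running a regret minimizer on indicator rewards (Jin et al., 2020);
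- total-variance arguments (Azar et al., 2013) and variance-aware transportation inequalities (Talebi and Maillard, 2018).

**Notations** We write $\mathrm{sp}(f)=\max f-\min f$, and $pf$ and $\mathrm{Var}_p(f)$ for the mean and variance of $f$ under $p$. The Hellinger distance is defined by $d(p,q)^2=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. It satisfies $\|p-q\|_1\le2d(p,q)$ and $d(p,q)^2\le\mathrm{KL}(p\|q)$. The total mass of a nonnegative vector $x$ is $|x|$.

## 2. Problem formulation

An MDP $\mathbf M$ has $S$ states and a set $\mathcal C$ of $N$ state-action pairs. A pair $c$ has a state $s_c$, a transition law $p(c)$, and a reward law with mean $m(c)$ and variance $\sigma^2(c)$.

**Assumption 1** *Rewards lie in $[0,1]$ and are independent of the next state given the pair. The MDP is communicating.*

We let $D$ be the maximum of $1$ and the diameter.

**Gaps** Let $g$ be the optimal gain and $h$ any solution of the Bellman equation $g+h(s)=\max_a\{m(s,a)+p(s,a)h\}$. Set
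$$\Delta(c)=g+h(s_c)-m(c)-p(c)h\ge0,\qquad H=1+\mathrm{sp}(h).$$
The *cost* of a sequence of plays is the sum of their gaps.

**Invariant measures** Let $\mathrm{Inv}(p)$ be the cone of vectors $\nu\in\mathbb R_+^{\mathcal C}$ such that $\sum_c\nu(c)(p(c)f-f(s_c))=0$ for all $f$. The gain $g$ is the maximum of $\langle m,\nu\rangle$ over probability vectors in $\mathrm{Inv}(p)$ (Puterman, 1994).

For another MDP with kernel $q$ and means $m'$, put $\xi(c)=m'(c)-m(c)+(q(c)-p(c))h$. Then
$$m'(c)+q(c)h-h(s_c)=g-\Delta(c)+\xi(c),\tag{1}$$
and therefore
$$\langle m',x\rangle=g|x|+\langle\xi-\Delta,x\rangle\qquad\text{for all }x\in\mathrm{Inv}(q).\tag{2}$$

**The online learning problem** A learner $\mathbb A$ knows $\mathcal C$ and the horizon $T$, and follows a single trajectory. Its regret $\mathcal R_{\mathbf M}(\mathbb A,T)$ is the maximum over initial states of $Tg-\mathbb E\sum_{t\le T}r_t$. By telescoping, the latter quantity is within $\mathrm{sp}(h)$ of the expected cost. The minimax regret with known kernel $p$ is
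$$\mathcal R^{\mathrm{kd}}(p,T)=\inf_{\mathbb A}\ \sup_{\mathbf M\text{ with kernel }p}\mathcal R_{\mathbf M}(\mathbb A,T)\ \ge0,$$
where the supremum ranges over all reward laws on $[0,1]$.

**Lemma 1 (Standard facts)**

1. *If $B\ge0$ and $f(s_c)\le B+p(c)f$ for all $c$, then $\mathrm{sp}(f)\le BD$. In particular, $\mathrm{sp}(h)\le D$ and $\Delta\le H\le2D$.*
2. *If $\|q(c)-p(c)\|_1\le1/D$ for all $c$, then a policy that reaches a target state fastest under $p$ reaches it under $q$ in expected time at most $2D$.*
3. *For each $c$, some probability vector $\nu\in\mathrm{Inv}(p)$ has $\nu(c)\ge1/(2D)$.*

## 3. Transferring invariant measures

Without a mixing assumption, the invariant measure of a policy can change completely under a small perturbation of the kernel. We show that it can nevertheless be *dominated* by an invariant measure of the other kernel, at almost the same cost. In this section, $q$ is any kernel, $x\in\mathrm{Inv}(q)$, and
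$$\kappa=\sum_cx(c)\,d(p(c),q(c))^2 .$$

**Lemma 2 (Self-bounding perturbation)** *For every function $f$ on states,*
$$\sum_cx(c)\,|(p(c)-q(c))f|\le\sqrt{8\kappa\,\mathrm{sp}(f)\sum_cx(c)\big(f(s_c)-q(c)f\big)_+}+\kappa\,\mathrm{sp}(f).$$

**Proposition 3 (Transfer inequality)** *Let $p$ have diameter at most $D$, and let $w:\mathcal C\to[0,B]$. There is $\nu\in\mathrm{Inv}(p)$ with $\nu\ge x$ and*
$$\sqrt{\langle w,\nu\rangle}\le\sqrt{\langle w,x\rangle}+\sqrt{10BD\kappa}.$$

The proofs are in Appendix A. Rerouting every misplaced transition would cost an amount linear in the distance between the kernels. Proposition 3 pays a small fraction of $\langle w,x\rangle$ plus an amount *quadratic* in that distance.

## 4. The SHARE strategy

`SHARE` stands for SHaping And REplay. Its inputs are $T\ge3$, an accuracy $\gamma\in(0,1/2]$, and a *known-dynamics learner* $\mathbb A$. The latter is any learner that is given a kernel, a horizon, and an interval containing the rewards. `SHARE` does not know $D$ or $\mathrm{sp}(h)$. Set
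$$\varepsilon=T^{-2/5},\qquad\|x\|=\langle\Delta,x\rangle+\varepsilon|x|.$$

We write $U\lesssim V$, or $U\le O^*(V)$, when $U\le(ND\gamma^{-1}\log T)^{C}\,V$ for an absolute constant $C$. Lemmas 4–6 assume that $T$ is *large*, meaning that $T\ge(ND\gamma^{-1}\log T)^C$ for a sufficiently large absolute $C$.

**High-level description** A cheap warm-up yields a reference kernel $q$ and bias $h'$. The learner $\mathbb A$ then plays in a simulated MDP whose kernel is exactly $q$. Its rewards are real samples, corrected by $h'$ so that they account for the difference between $p$ and $q$. The real agent periodically collects new samples to replace those that $\mathbb A$ has consumed.

**a. Warm-up** In this phase, each reward is replaced by a Bernoulli draw with that mean. The data then take finitely many values, so any rule based on them is measurable. We perform the following runs of UCRL2 (Jaksch et al., 2010). Each starts afresh, uses confidence parameter $T^{-4}$, and is cut off after $\lceil\varepsilon^{-2}\rceil$ steps.

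- For each $c$, run with reward $\mathbb I\{c_t=c\}$ until the run has played $c$ at least $1/\varepsilon$ times.
- For each $c$ and each power of two $\beta\in[1/T,1]$, run with reward $(r_t+\beta\,\mathbb I\{c_t=c\})/2$ until the run has played $c$ at least $1/(\beta\varepsilon)$ times.

Let $n(c)$, $\hat p(c)$ and $\hat m(c)$ be the resulting total counts and empirical estimates, and let $\iota=(S+4)\log(T+1)$. A communicating model $(q,m')$ with means in $[0,1]$ is *plausible* if, for all $c$,
$$d(\hat p(c),q(c))^2\le\iota/n(c)\qquad\text{and}\qquad(\hat m(c)-m'(c))^2\le\iota/n(c).$$

**Lemma 4 (Warm-up)** *There is an event $G$, determined by the warm-up and of probability at least $1-1/T$, on which:*

1. *the warm-up costs $O^*(1/\varepsilon)$;*
2. *$n(c)\ge1/\varepsilon$ and $\nu(c)/n(c)\lesssim\varepsilon\|\nu\|$, for all $c$ and all $\nu\in\mathrm{Inv}(p)$;*
3. *$(p,m)$ is plausible.*

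**b. Shaping** An arbitrary *selection rule* picks a plausible model $(q,m')$ and a solution $(g',h')$ of its Bellman equation. The *shaped MDP* $\widetilde{\mathbf M}$ has kernel $q$. Its reward at $c$ has the law of
$$r+h'(s')-q(c)h'\ \in\ [-\mathrm{sp}(h'),\,1+\mathrm{sp}(h')],\tag{3}$$
where $r$ and $s'$ are the reward and next state of a real play of $c$.

To *record* $c$ is to play it in $\mathbf M$ and append the value (3) to a queue attached to $c$. A *trip* to a state follows a policy that reaches that state fastest under $q$, and records nothing.

**c. Replay** Given counts $x\in\mathbb N^{\mathcal C}$, Algorithm 1 records each pair $c$ at least $(1+\gamma)x(c)$ times. As in the rarely-switching learners of Saber et al. (2023), its stopping rule ignores the rewards.

> **Algorithm 1** Replay($x$)
>
> 1. Put $x(s)=\sum_ax(s,a)$ and $z(s)=0$. Call $s$ *short* while $z(s)<(1+2\gamma)x(s)$, and *full* once $z(s)\ge(1+3\gamma)x(s)$.
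> 2. While some state is short, let $s$ be the current state. If $s$ is full, make a trip to a short state. Otherwise make a *regular step*: draw $a$ with probability $x(s,a)/x(s)$, record $(s,a)$, and increase $z(s)$ by one.
> 3. While this call has recorded some pair $c$ fewer than $(1+\gamma)x(c)$ times, make a trip to $s_c$ and record $c$.

**Strategy** After the warm-up, `SHARE` records each pair once, using trips. It starts $\mathbb A$ at a fixed simulated state, with kernel $q$, horizon $T$, and the interval in (3). Let $X(c)$ count the plays of $c$ by $\mathbb A$ so far. The following *batch* is repeated until $\mathbb A$ has made $T$ plays.

1. Set $b(c)=\min\{n(c),\,1+\lfloor\gamma X(c)\rfloor\}$ for each $c$.
2. Answer each play $c$ of $\mathbb A$ with the next unread entry of the queue of $c$, and with an independent next state drawn from $q(c)$. Stop when some $c$ has been played $b(c)$ times in this batch, or when $\mathbb A$ has finished.
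3. Call Replay($x$), where $x$ counts the plays of this batch.

At the start of a batch, $c$ has been recorded at least $1+(1+\gamma)X(c)$ times, so no queue runs out. The complete procedure takes at least $T$ real steps, and `SHARE` executes the first $T$ of them. If an instruction is undefined, which can only happen outside $G$, it plays arbitrarily.

The next two lemmas are conditional on a warm-up outcome in $G$.

**Lemma 5 (Cost of replay)** *The simulated trajectory has the law of a run of $\mathbb A$ in $\widetilde{\mathbf M}$. If $\bar X$ is the expectation of its final counts, the expected cost of all real plays after the warm-up is at most*
$$(1+3\gamma)\langle\Delta,\bar X\rangle+O^*\Big(1+\sum_c\bar X(c)/n(c)\Big).$$

For $\widetilde{\mathbf M}$, the function $\xi$ in (1) equals $e(c)=(p(c)-q(c))(h'-h)$. The bias $h'$ need not be close to $h$, since the bias is discontinuous in the model. The error $e$ is nevertheless small along every invariant measure.

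**Lemma 6 (Shaping error)** *Every $x\in\mathrm{Inv}(q)$ satisfies*
$$\sum_cx(c)/n(c)\lesssim\varepsilon\|x\|\qquad\text{and}\qquad\sum_cx(c)|e(c)|\lesssim\sqrt\varepsilon\,\|x\|.$$

Lemmas 4–6 are proved in Appendix B.

## 5. Regret performances

The results of this section are proved in Appendix C.

**Theorem 7 (Reduction to known dynamics)** *There is an absolute constant $C$ such that the following holds. Let $\mathbf M$ satisfy Assumption 1, let $\Lambda=(ND\gamma^{-1}\log T)^C$, and suppose $T\ge\Lambda$. For every known-dynamics learner $\mathbb A$ and every selection rule,*
$$\mathcal R_{\mathbf M}(\mathtt{SHARE},T)\le(1+10\gamma)\,\mathbb E\big[\mathbb I_G\,\mathcal R_{\widetilde{\mathbf M}}(\mathbb A,T)\big]+\Lambda T^{2/5}.$$

On $G$, the kernel of $\widetilde{\mathbf M}$ is within $O^*(T^{-1/5})$ of $p$, and its reward variances are $\sigma^2(c)+\mathrm{Var}_{p(c)}(h')$. The selection rule may simply return the empirical model. The reduction then needs only UCRL2 and ordinary planning, besides $\mathbb A$ itself. Another rule gives a comparison kernel by kernel.

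**Corollary 8 (Value of a known kernel)** *There are absolute constants $C',\zeta>0$ such that, for each $\mathcal C$ and $T$, a single learner $\mathbb B$ satisfies*
$$\mathcal R_{\mathbf M}(\mathbb B,T)\le(1+T^{-\zeta})\,\big(1+2\,\mathrm{sp}(h)\big)\,\mathcal R^{\mathrm{kd}}(p,T)$$
*for every $\mathbf M$ satisfying Assumption 1 with $(2ND)^{C'}\le T$.*

Thus whatever structure of $p$ lowers its minimax regret can be exploited without knowing $p$. The loss contains no factor of $S$, $N$ or $\log T$. We do not claim that $\mathbb B$ is computationally efficient. On the hardest kernels, the usual minimax bounds have a better dependence on the span. For a guarantee that holds kernel by kernel, however, linear dependence is necessary.

**Proposition 9 (Tightness)** *There is an absolute constant $c_0>0$ such that, for every integer $\ell\ge1$ and all sufficiently large $T$, there are two three-state MDPs with $\mathrm{sp}(h)=\ell$ and $D=O(\ell)$ with the following property. Every learner has regret at least $c_0\,\ell\,\mathcal R^{\mathrm{kd}}(p,T)$ on one of them, where $p$ is the kernel of that MDP.*

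## 6. The logarithmic regime

The term $T^{2/5}$ hides logarithmic regret, so in this regime we compare the optimal constants directly.

**Prior knowledge** Declare each reward law and each transition law of $\mathbf M$ either *known* or *unknown*, and put
$$v(c)=\mathbb I\{\text{reward of $c$ unknown}\}\,\sigma^2(c)+\mathbb I\{\text{transition of $c$ unknown}\}\,\mathrm{Var}_{p(c)}(h).$$
For $\lambda\in[0,1/H]^{\mathcal C}$, define the tilted MDP $\mathbf M_\lambda$ as follows. Multiply each unknown reward law by the density $1+\lambda(c)(r-m(c))$, and each unknown transition law by the density $1+\lambda(c)(h(s')-p(c)h)$.

**Assumption 2** *The model class $\mathcal M$ consists of MDPs that satisfy Assumption 1 and share the known laws of $\mathbf M$. For some $\alpha\in(0,1]$, it contains every $\mathbf M_\lambda$ with $0\le\lambda\le\alpha/H$.*

This holds with $\alpha=1$ for arbitrary or Bernoulli rewards, whether or not the transition supports are known. It also covers prior intervals that contain the true transition probabilities with relative margin $\alpha$.

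**The optimal constant** Let $\mathcal C^\star$ be the set of pairs that are recurrent under some gain-optimal policy. Equivalently, it is the union of the supports of the zero-cost measures in $\mathrm{Inv}(p)$. A model $\mathbf M'\in\mathcal M$ is *confusing* if its laws dominate those of $\mathbf M$, it equals $\mathbf M$ on $\mathcal C^\star$, and its optimal gain exceeds $g$. Let $k_{\mathbf M'}(c)$ be the sum of the reward and transition divergences $\mathrm{KL}(\mathbf M(c)\|\mathbf M'(c))$. Define
$$K=\inf\Big\{\langle\Delta,\eta\rangle:\ \eta\in\mathrm{Inv}(p),\ \ \langle k_{\mathbf M'},\eta\rangle\ge1\text{ for all confusing }\mathbf M'\Big\}.$$
Boone and Maillard (2025) proved that every learner consistent on $\mathcal M$ has regret at least $(K-o(1))\log T$ on $\mathbf M$. Boone (2025) attained this bound under conditions on the class.

These authors ask that a confusing model share no gain-optimal policy with $\mathbf M$. This is equivalent to our gain condition. Indeed, the optimal recurrent classes of $\mathbf M$ keep gain $g$ in $\mathbf M'$. So a larger gain leaves no common optimal policy, while equal gains let one extend such a class to a policy that is optimal in both models.

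We compare $K$ with the convex program
$$\Gamma_v=\inf\Big\{\langle\Delta,\eta\rangle:\ \eta\in\mathrm{Inv}(p),\ \ \sum_{c\notin\mathcal C^\star}\frac{v(c)\nu(c)^2}{\eta(c)}\le\frac{\langle\Delta,\nu\rangle^2}{2}\ \text{ for all }\nu\in\mathrm{Inv}(p)\Big\},$$
with $0/0=0$. This is the program $K$ for a **known** kernel $p$ and Gaussian rewards with variances $v$ and unrestricted means. To see this, minimize the information $\sum_c\eta\xi^2/(2v)$ over shifts $\xi$ of the means that vanish on $\mathcal C^\star$ and satisfy $\langle\xi,\nu\rangle>\langle\Delta,\nu\rangle$. The computation is the one used for linear bandits by Lattimore and Szepesvári (2017).

**Theorem 10 (Unknown transitions act as reward noise)** *Under Assumptions 1 and 2, let $\gamma\in(0,1]$ and $L=10^4HD/\gamma^2+3H/\alpha$. Then*
$$K\le(1+\gamma)\Gamma_v+NL\qquad\text{and}\qquad\Gamma_v\le(1+\gamma)K+NL.$$

The proof is in Appendix D. The additive term involves no gap, mixing time or smallest transition probability, and the optimal policy need not be unique. Hence $K/\Gamma_v\to1$ along every sequence of instances for which $K/(NHD/\alpha)\to\infty$.

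In particular, two classes with the same known laws have the same constant to first order. Knowledge of the supports, or of the kernel up to a fixed relative margin, has no first-order value. Moreover, the customary setting of known rewards and unknown transitions is equivalent, in this sense, to a known-dynamics problem with variances $\mathrm{Var}_{p(c)}(h)$.

**Corollary 11 (Logarithmic value of a known kernel)** *Let $K^{\mathrm{un}}$ be the constant for the class of all MDPs satisfying Assumption 1, and $K^{\mathrm{kd}}$ the constant for its subclass with kernel $p$. Suppose $\rho\ge1$ and $\mathrm{Var}_{p(c)}(h)\le(\rho-1)\sigma^2(c)$ for all $c\notin\mathcal C^\star$. Then, with $\alpha=1$,*
$$K^{\mathrm{kd}}\le K^{\mathrm{un}}\le(1+\gamma)^2\rho\,K^{\mathrm{kd}}+3\rho NL.$$
*The leading factor $\rho$ cannot be improved in general.*

## 7. Conclusion

Communicating MDPs with known dynamics capture the general problem to first order, once the variance of the bias is added to the reward noise. Guarantees for known dynamics on the $\sqrt T$ scale can therefore be carried over to unknown dynamics, and on the $\log T$ scale the two optimal constants agree to first order. We have not optimized the polynomial factors. We do not know whether the exponent $2/5$ is best possible, or whether a black-box reduction can also preserve logarithmic regret.

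## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.*, 91, 2013.

V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

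T. Jin, L. Huang, and H. Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. In *NeurIPS*, 2021.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

A. Narang, A. Wagenmaker, L. Ratliff, and K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

H. Saber, F. Pesquerel, O.-A. Maillard, and M. S. Talebi. Logarithmic regret in communicating MDPs: Leveraging known dynamics with bandits. In *ACML*, 2023.

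O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

M. S. Talebi and O.-A. Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. In *ALT*, 2018.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026a.

G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026b.

## Appendix A. Transferring invariant measures

**Proof of Lemma 1:** For item 1, follow a fastest policy from $s$ to $s'$. Optional stopping gives $f(s)\le BD+f(s')$. The function $f=-h$ satisfies the hypothesis with $B=1$.

For item 2, let $\varphi\in[0,D]$ be the expected hitting time under $p$. Since $|(q(c)-p(c))\varphi|\le1/2$, the drift of $\varphi$ under $q$ is at most $-1/2$ until the target is reached.

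For item 3, play $c$ and return to $s_c$ as fast as possible. The expected counts of this excursion are invariant and have mass at most $D+1\le2D$. Normalize them. □

**Proof of Lemma 2:** Apply the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ to the function $f-qf$. By Cauchy–Schwarz, at each pair,
$$|(p-q)f|\le2d(p,q)\sqrt{\mathrm{Var}_q(f)}+d(p,q)^2\,\mathrm{sp}(f).$$
Shift $f$ so that its values lie in $[0,\mathrm{sp}(f)]$. Invariance of $x$, applied to $f^2$, gives
$$\sum_cx(c)\mathrm{Var}_{q(c)}(f)=\sum_cx(c)\big(f(s_c)^2-(q(c)f)^2\big)\le2\,\mathrm{sp}(f)\sum_cx(c)\big(f(s_c)-q(c)f\big)_+.$$
Sum the first inequality against $x$ and use Cauchy–Schwarz again. □

**Proof of Proposition 3:** Consider the linear program $\min\{\langle w,\nu\rangle:\nu\in\mathrm{Inv}(p),\ \nu\ge x\}$. It is feasible, because the uniform policy has a strictly positive invariant measure. By duality, its value equals
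$$\sum_cx(c)\big(w(c)+p(c)f-f(s_c)\big)$$
for some $f$ such that $f(s_c)\le w(c)+p(c)f$ for all $c$. Lemma 1 gives $\mathrm{sp}(f)\le W:=BD$.

Since $x\in\mathrm{Inv}(q)$, the value is at most
$$Y:=\langle w,x\rangle+\sum_cx(c)|(p(c)-q(c))f|.$$
We also have $f(s_c)-q(c)f\le w(c)+|(p(c)-q(c))f|$. Lemma 2 therefore yields
$$Y\le\langle w,x\rangle+\sqrt{8W\kappa Y}+W\kappa.$$
Equivalently, $(\sqrt Y-\sqrt{2W\kappa})^2\le\langle w,x\rangle+3W\kappa$. The claim follows from $\sqrt2+\sqrt3\le\sqrt{10}$. □

## Appendix B. Analysis of SHARE

### B.1. The warm-up

We use Theorem 2 of Jaksch et al. (2010). Consider an MDP with $S$ states, $A$ actions, diameter $D$ and rewards in $[0,1]$. For any initial state and any $t>1$, with probability at least $1-\delta$, UCRL2 with parameter $\delta$ collects in $t$ steps at least $t$ times the optimal gain minus $34DS\sqrt{At\log(t/\delta)}$. Unequal action sets are handled by duplicating actions, so that $A\le N$.

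**Proof of Lemma 4:** Let $G$ be the intersection of three events.

- In each run and at each time $t$, the above bound holds.
- In each run, the martingale with increments $r_t+h(s_{t+1})-h(s_t)-g+\Delta(c_t)$ stays below $O^*(1/\varepsilon)$.
- The model $(p,m)$ is plausible.

The second event is controlled by Azuma's inequality. For the third, note that the warm-up lasts at most $T$ steps when $T$ is large. Use Hoeffding's inequality and the method-of-types bound $\mathbb P(\mathrm{KL}(\hat p\|p)>u)\le(n+1)^Se^{-nu}$, for each pair and each sample size $n\le T$. Altogether, $G$ fails with probability $O^*(T^{-3})\le1/T$. We now work on $G$.

By Lemma 1, a run of the first kind plays $c$ at least $t/(2D)-O^*(\sqrt t)$ times in $t$ steps. It therefore reaches its target within $O^*(1/\varepsilon)$ steps, before the cut-off. This bounds its cost and gives $n(c)\ge1/\varepsilon$.

Consider a run of the second kind, with length $\tau$ and counts $x$. For every probability vector $\nu\in\mathrm{Inv}(p)$, the optimal gain for the reward $r_t+\beta\,\mathbb I\{c_t=c\}$ is at least $g-\langle\Delta,\nu\rangle+\beta\nu(c)$. The first two events thus give a deterministic $R$ with $1/\varepsilon\le R\lesssim1/\varepsilon$ such that
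$$\beta x(c)-\langle\Delta,x\rangle\ge\tau\big(\beta\nu(c)-\langle\Delta,\nu\rangle\big)-R.\tag{4}$$
Taking an optimal $\nu$ gives $\langle\Delta,x\rangle\le\beta x(c)+R\le1/\varepsilon+1+R$. This proves item 1.

For item 2, we may assume that $|\nu|=1$ and $\nu(c)>0$. Put $\beta_0=(\langle\Delta,\nu\rangle+2R\varepsilon^2)/\nu(c)\ge2\varepsilon$. We claim that $n(c)\ge1/(2\beta_0\varepsilon)$.

If $\beta_0>1$, this follows from $n(c)\ge1/\varepsilon$. Otherwise, take the run for $c$ with $\beta\in[\beta_0,2\beta_0)$. If it reaches the cut-off, (4) gives $\beta x(c)\ge R\ge1/\varepsilon$. If it stops earlier, $\beta x(c)\ge1/\varepsilon$ by its stopping rule. The claim follows, and hence
$$\nu(c)/n(c)\le2\varepsilon\big(\langle\Delta,\nu\rangle+2R\varepsilon^2\big)\lesssim\varepsilon\|\nu\|.\qquad\square$$

On $G$, the triangle inequality shows that the selected model satisfies
$$d(p(c),q(c))^2\le4\iota/n(c),\qquad(m(c)-m'(c))^2\le4\iota/n(c).\tag{5}$$
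For large $T$, this gives $\|p(c)-q(c)\|_1\le1/(2D)$. By Lemma 1, $q$ has diameter at most $2D$, so $\mathrm{sp}(h')\le2D$. By the same lemma with $p$ and $q$ exchanged, each real trip has conditional expected length at most $4D$.

### B.2. The replay

**Proof of Lemma 5:** Draw in advance, for each pair, an i.i.d. list of real outcomes to be used by its recorded plays. Use separate lists for unrecorded plays and for simulated transitions. The learner $\mathbb A$ reads the shaped entries in order, wherever the batches end. Its trajectory therefore has the stated law.

**Part 1: Regular steps and batches.** A call Replay($x$) makes at most $(1+3\gamma)x(s)+1$ regular steps at $s$. Each has conditional expected cost $\sum_ax(s,a)\Delta(s,a)/x(s)$. Their total expected cost is thus at most $(1+3\gamma)\langle\Delta,x\rangle+2DS$. A trip, together with the play that follows it in Step 3 of Algorithm 1, has conditional expected cost $O(D^2)$. The initial recordings cost $O^*(1)$.

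Every batch but the last ends because some pair $c$ reaches $b(c)$. The case $b(c)=n(c)$ occurs at most $X(c)/n(c)$ times, where $X$ is the final count. In the other case, the running count of $c$ grows by at least one and by a factor of at least $1+\gamma$, which happens $O^*(1)$ times. So there are $O^*(1)+\sum_cX(c)/n(c)$ batches.

It remains to show that, outside an event of probability $O^*(T^{-4})$, every call makes $O^*(1)$ trips. This suffices because the total number of trips is always $O^*(T)$: each trip is followed by a recorded play.

**Part 2: Concentration.** Let $\theta=\gamma/(100S)$ and $k=18\theta^{-1}\log T$. By Bernstein's inequality, a binomial variable with mean $\mu$ lies within $\theta\mu+k$ of $\mu$, except with probability $2T^{-6}$. Apply this bound to:

- the next-state counts in every window of the first $T$ entries of each simulated list;
- in each call, conditionally on the past, the action counts and next-state counts in every initial segment of the regular steps at each state.

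A union bound gives failure probability $O^*(T^{-4})$. Assume no failure, and fix a call.

Put $F(s,s')=\sum_ax(s,a)p(s'|s,a)$. Since $x(c)\le n(c)$, inequality (5) gives $x(c)\big(\sqrt{q(s'|c)}-\sqrt{p(s'|c)}\big)^2\le4\iota$. Hence
$$x(c)\,|q(s'|c)-p(s'|c)|\le\theta\,x(c)p(s'|c)+O^*(1).$$
The number of simulated transitions from $s$ to $s'$ in the batch is therefore within $3\theta F(s,s')+O^*(1)$ of $F(s,s')$.

For a set $U$ of states, let $F_{\rm out}$ and $F_{\rm in}$ be the sums of $F$ over the transitions that leave and enter $U$. The simulated batch is a path, so it enters $U$ at most once more than it leaves $U$. Thus
$$(1-3\theta)F_{\rm in}\le(1+3\theta)F_{\rm out}+O^*(1).\tag{6}$$

**Part 3: Counting trips.** Suppose that Step 2 makes $J\ge1$ trips to a state $s_0$. Consider the moment at which the last of them ends. Set $\varrho(s)=z(s)/x(s)$, with $\varrho(s)=\infty$ if $x(s)=0$.

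The state $s_0$ is short, so $\varrho(s_0)<1+2\gamma$. There are only $S-1$ other states. Hence some open interval $(y,y+\gamma/S)\subset[1+2\gamma,1+3\gamma]$ contains no value of $\varrho$. Let $U=\{s:\varrho(s)\ge y+\gamma/S\}$.

View each trip as a single jump. Trips start at full states, which remain full and so belong to $U$. Thus no jump enters $U$, while the $J$ jumps to $s_0$ leave it.

For $x(s)>0$, the number of regular steps from $s$ to $s'$ is within $\theta\varrho(s)F(s,s')+k$ of $\varrho(s)F(s,s')$. The real path leaves $U$ at most once more than it enters it, so
$$J+(1-\theta)(y+\gamma/S)F_{\rm out}\le(1+\theta)\,y\,F_{\rm in}+O^*(1)\le(1+8\theta)\,y\,F_{\rm out}+O^*(1),$$
where the last step uses (6). Now $\gamma/S=100\theta$ and $y+\gamma/S\le4$. The coefficient of $F_{\rm out}$ is therefore at least $y+96\theta$ on the left and at most $y+32\theta$ on the right. Hence $J\lesssim1$.

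Finally, when Step 2 ends, each pair $c$ has been recorded at least $(1-\theta)(1+2\gamma)x(c)-k\ge(1+\gamma)x(c)-k$ times. So Step 3 also makes $O^*(1)$ trips. □

### B.3. The shaping error

**Proof of Lemma 6:** Apply Proposition 3 with $w=\Delta+\varepsilon\le3D$. We obtain $\nu\in\mathrm{Inv}(p)$ with $\nu\ge x$ and $\sqrt{\|\nu\|}\le\sqrt{\|x\|}+\sqrt{30D^2\kappa}$. By (5) and Lemma 4,
$$\kappa\lesssim\sum_cx(c)/n(c)\le\sum_c\nu(c)/n(c)\lesssim\varepsilon\|\nu\|.$$
For large $T$, we get $30D^2\kappa\le\|\nu\|/4$, and hence $\|\nu\|\le4\|x\|$. This proves the first claim, together with $\kappa\lesssim\varepsilon\|x\|$.

Let $\xi$ be the function in (1) for the selected model $(q,m')$. By (5), $|\xi(c)|\lesssim n(c)^{-1/2}$. Cauchy–Schwarz and the first claim give, for every $x\in\mathrm{Inv}(q)$,
$$\sum_cx(c)|\xi(c)|\lesssim\sqrt{\varepsilon|x|\,\|x\|}\le\|x\|.\tag{7}$$
Let $x'$ be an optimal invariant probability vector of $(q,m')$. By (2) and (7),
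$$g'-g\le\varepsilon-\|x'\|+O^*\big(\sqrt{\varepsilon\|x'\|}\big)\lesssim\varepsilon.$$

Now take $f=h-h'$, whose span is at most $3D$. Identity (1) and the Bellman inequality $h'(s_c)-q(c)h'\ge m'(c)-g'$ give
$$f(s_c)-q(c)f\le\Delta(c)+g'-g-\xi(c).$$
Thus $\sum_cx(c)(f(s_c)-q(c)f)_+\lesssim\|x\|$. Lemma 2 and the bound $\kappa\lesssim\varepsilon\|x\|$ now give the second claim. □

## Appendix C. Proofs for Section 5

**Proof of Theorem 7:** Condition on a warm-up outcome in $G$, and put $y=\langle\Delta,\bar X\rangle$.

Extend the simulated trajectory by returning to its initial state as fast as possible under $q$. The expected counts $x$ of the extended trajectory belong to $\mathrm{Inv}(q)$. They satisfy $x\ge\bar X$ and $|x-\bar X|\le2D$, so $\|x\|\lesssim\varepsilon T+y$. Lemma 6 gives
$$\sum_c\bar X(c)/n(c)\lesssim\varepsilon^2T+\varepsilon y,\qquad\sum_c\bar X(c)|e(c)|\lesssim\varepsilon^{3/2}T+\sqrt\varepsilon\,y.\tag{8}$$

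Choose a policy that uses only zero-gap pairs, and let $x_0$ be an invariant probability vector of this policy under $q$. Then $\|x_0\|=\varepsilon$. By (2) and Lemma 6, the optimal gain of $\widetilde{\mathbf M}$ is at least $g-O^*(\varepsilon^{3/2})$.

Sum identity (1) for $\widetilde{\mathbf M}$ along the simulated trajectory. The expected total reward of $\mathbb A$ is at most $Tg-y+\sum_c\bar X(c)|e(c)|+D$. For large $T$, (8) therefore gives
$$\mathcal R_{\widetilde{\mathbf M}}(\mathbb A,T)\ge(1-\gamma)y-O^*(\varepsilon^{3/2}T).$$

By Lemmas 4 and 5 and by (8), the complete procedure has expected cost at most
$$(1+4\gamma)y+O^*(1/\varepsilon+\varepsilon^{3/2}T).$$
Gaps are nonnegative, so this also bounds the cost of its first $T$ steps. We have $1+4\gamma\le(1+10\gamma)(1-\gamma)$ and $1/\varepsilon=\varepsilon^{3/2}T=T^{2/5}$. The complement of $G$ adds at most $2D$ to the expected cost, and passing from cost to regret adds at most $D$. □

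The next two proofs use that $\mathrm{KL}(\mathrm{Ber}(\frac12-\theta)\|\mathrm{Ber}(\frac12+\theta))\le22\theta^2$ for $|\theta|\le1/4$.

**Proof of Corollary 8:** If each state has one action, all learners coincide and the claim is immediate. Otherwise, we first show that
$$\mathcal R^{\mathrm{kd}}(p,T)\ge\sqrt T/(112D^2).\tag{9}$$
Take a pair $c$ whose state has another action. Let $\mu\ge1/(2D)$ be the largest mass of $c$ under an invariant probability vector, and let $\theta=\mu/(7\sqrt T)$. Consider two Bernoulli instances with $m(c)=\frac12\pm\theta$ and all other means equal to $\frac12$.

From a fixed initial state, the two regrets are $\theta(\mu T-\mathbb E_+X(c))$ and $\theta\,\mathbb E_-X(c)$, where $X(c)$ counts the plays of $c$. By Pinsker's inequality, $|\mathbb E_+X(c)-\mathbb E_-X(c)|\le T\sqrt{11\theta^2T}\le\mu T/2$. The regrets thus sum to at least $\mu^2\sqrt T/14$, which proves (9).

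Let $\mathbb A$ map the interval in (3) affinely onto $[0,1]$ and run a learner whose worst-case regret is within $1$ of $\mathcal R^{\mathrm{kd}}(q,T)$. Let the selection rule minimize $(1+2\,\mathrm{sp}(h'))\,\mathcal R^{\mathrm{kd}}(q,T)$ to within $1$. On $G$, the true model with the solution $h$ is a candidate, so
$$\mathcal R_{\widetilde{\mathbf M}}(\mathbb A,T)\le(1+2\,\mathrm{sp}(h))\,\mathcal R^{\mathrm{kd}}(p,T)+6D.$$

Apply Theorem 7 with $\gamma=T^{-\zeta}/20$ and $\zeta=1/(20(C+1))$. The additive terms total at most $(20ND\log T)^C\,T^{1/2-\zeta-1/20}+12D$. If $T\ge(2ND)^{C'}$ with $C'$ large enough, then $T\ge\Lambda$ and, by (9), this total is at most $\frac12T^{-\zeta}\mathcal R^{\mathrm{kd}}(p,T)$. □

**Proof of Proposition 9:** The states are $0$, $+$ and $-$. State $0$ has two actions with $\mathrm{Ber}(\frac12)$ rewards. Action $a$ leads to $+$ with probability $\frac12+\theta_a$, and to $-$ otherwise. The states $+$ and $-$ have one action each and pay $1$ and $0$ respectively. Each returns to $0$ with probability $1/\ell$ and otherwise stays in place.

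The two instances have $(\theta_1,\theta_2)=\pm(\theta,-\theta)$, where $\theta=1/(7\sqrt n)$ and $n=T/(\ell+1)$. With $h(0)=0$, we find $h(+)=\ell(1-g)$ and $h(-)=-\ell g$. So $\mathrm{sp}(h)=\ell$, and the worse action has gap $2\theta\ell$.

Fix $\ell$ and let $T\to\infty$. The law of the number $n_T$ of visits to $0$ depends on neither the learner nor the instance. Moreover, $n_T/n\to1$ in $L^1$, and $\mathbb P(n_T>2n)$ is exponentially small.

By Pinsker's inequality, the laws of the trajectory in the two instances are eventually within total variation $1/2$. The expected numbers of plays of the worse action therefore sum to at least $(\frac12-o(1))n$. On one of the instances, the regret is at least $(\frac1{14}-o(1))\,\ell\sqrt n$.

Now let either kernel be known, with arbitrary rewards. The only nonzero gaps are those of a two-armed bandit with means $m(0,a)+\theta_a\ell\,(m(+)-m(-))$. After playing $a$ at time $t$, the learner observes the unbiased estimate
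$$r_t\pm\theta_a\ell\,r_{t+1}/p(s_{t+1}|0,a),$$
where the sign is that of $s_{t+1}$. For large $T$, this estimate lies in $[-1,2]$. MOSS (Audibert and Bubeck, 2009) has regret $O(\sqrt n)$ over $\lceil2n\rceil$ rounds on two arms with bounded rewards. Hence $\mathcal R^{\mathrm{kd}}(p,T)=O(\sqrt n)$ for large $T$, with an absolute constant. □

## Appendix D. Proofs for Section 6

We use the elementary inequality
$$\log(1+y)\ge y-\frac{y^2}{2(1-a)}\qquad\text{for }y\ge-a,\ 0\le a<1.\tag{10}$$

**Lemma 12 (Transportation)** *For $\mathbf M'\in\mathcal M$ and $k=k_{\mathbf M'}$, the function $\xi$ in (1) satisfies $\xi(c)\le\sqrt{2v(c)k(c)}+Hk(c)$.*

**Proof:** Let $W$ be $r+h(s')$, with the terms whose laws are known omitted, centered under $\mathbf M(c)$. Then $|W|\le H$. Its variance under $\mathbf M(c)$ is $v(c)$, and its mean under $\mathbf M'(c)$ is $\xi(c)$.

For $0<\lambda<1/H$, apply the Donsker–Varadhan inequality to $\log(1-\lambda W)$ and use (10):
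$$k(c)\ge\mathbb E_{\mathbf M(c)}\log(1-\lambda W)-\log(1-\lambda\xi(c))\ge\lambda\xi(c)-\frac{\lambda^2v(c)}{2(1-\lambda H)}.$$
With $1/\lambda=H+t$, this reads $\xi(c)\le Hk(c)+tk(c)+v(c)/(2t)$. Optimize over $t>0$. □

**Proof of Theorem 10:**

**Part 1: A cheap covering measure.** For $c\notin\mathcal C^\star$, maximize $\nu(c)$ over $\nu\in\mathrm{Inv}(p)$ with $\langle\Delta,\nu\rangle\le1$. This linear program is bounded, since otherwise a zero-cost invariant measure would charge $c$. Its value is positive by Lemma 1.

Let $u$ be the sum of one maximizer for each such $c$. Then $\langle\Delta,u\rangle\le N$, and
$$\nu(c)\le\langle\Delta,\nu\rangle\,u(c)\qquad\text{for all }\nu\in\mathrm{Inv}(p),\ c\notin\mathcal C^\star.$$
In particular, a large multiple of $u$ is feasible for $\Gamma_v$, so $\Gamma_v$ is finite.

Given $\eta_0\in\mathrm{Inv}(p)$, set $\eta=(1+\gamma)\eta_0+Lu$. Its cost is at most $(1+\gamma)\langle\Delta,\eta_0\rangle+NL$, and
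$$\nu(c)/\eta(c)\le\langle\Delta,\nu\rangle/L\qquad\text{for all }\nu\in\mathrm{Inv}(p),\ c\notin\mathcal C^\star.\tag{11}$$
It suffices to show that, if $\eta_0$ is feasible for either program, then $\eta$ is feasible for the other.

**Part 2: From $\Gamma_v$ to $K$.** Let $\eta_0$ be feasible for $\Gamma_v$. Suppose that a confusing $\mathbf M'$ has $\langle k,\eta\rangle<1$, where $k=k_{\mathbf M'}$. Note that $k$ vanishes on $\mathcal C^\star$. Let $x$ be an optimal invariant probability vector of $\mathbf M'$. Its gain exceeds $g$, so (2) gives
$$\langle\Delta,x\rangle<\langle\xi,x\rangle.\tag{12}$$

Let $\nu\ge x$ be given by Proposition 3 with $w=\Delta\le H$, and put $\delta=\langle\Delta,\nu\rangle$. By (11), $\kappa\le\langle k,\nu\rangle\le\delta/L$. The transfer inequality therefore gives
$$\langle\Delta,x\rangle\ge\delta\big(1-\sqrt{10HD/L}\big)^2\ge\delta(1-\gamma/15).$$
On the other hand, Lemma 12, Cauchy–Schwarz and the feasibility of $\eta_0$ give
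$$\langle\xi,x\rangle\le\sqrt{2\langle k,\eta\rangle\sum_{c\notin\mathcal C^\star}\frac{v(c)\nu(c)^2}{\eta(c)}}+H\langle k,\nu\rangle\le\frac{\delta}{\sqrt{1+\gamma}}+\frac{H\delta}{L}\le\delta(1-\gamma/5).$$
These two bounds contradict (12).

**Part 3: From $K$ to $\Gamma_v$.** Let $\eta_0$ be feasible for $K$. Suppose that some $\nu\in\mathrm{Inv}(p)$, with cost $\delta=\langle\Delta,\nu\rangle$, satisfies
$$Q:=\sum_{c\notin\mathcal C^\star}v(c)\nu(c)^2/\eta(c)>\delta^2/2.$$
Put $t=\sqrt{(2+\gamma)/Q}$. Let $\lambda(c)=t\nu(c)/\eta(c)$ outside $\mathcal C^\star$, and $\lambda=0$ on $\mathcal C^\star$. By (11), $\lambda\le t\delta/L\le3/L\le\alpha/H$. Hence $\mathbf M_\lambda$ belongs to $\mathcal M$. It equals $\mathbf M$ on $\mathcal C^\star$, and its laws dominate those of $\mathbf M$.

For this model, $\xi=\lambda v\ge0$. By (10), its divergences satisfy
$$k(c)\le\frac{\lambda(c)^2v(c)}{2(1-3H/L)}\le\lambda(c)^2v(c).$$
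Therefore $\langle k,\eta\rangle\le(1+\gamma/2)/(1-3H/L)<1+\gamma$, and so $\langle k,\eta_0\rangle<1$. To reach a contradiction, it remains to show that the optimal gain of $\mathbf M_\lambda$ exceeds $g$.

Put $E=\langle\xi,\nu\rangle=tQ$, so that $E>\delta\sqrt{1+\gamma/2}$. The kernel $p_\lambda$ of $\mathbf M_\lambda$ satisfies $\|p_\lambda(c)-p(c)\|_1\le3H/L\le1/D$. By Lemma 1, its diameter is at most $2D$.

Apply Proposition 3 to transfer $\nu$ from $p$ to $p_\lambda$, again with $w=\Delta$. Here $\kappa\le\langle k,\nu\rangle\le3E/L$. We obtain $x\in\mathrm{Inv}(p_\lambda)$ with $x\ge\nu$ and
$$\sqrt{\langle\Delta,x\rangle}\le\sqrt E\,\Big((1+\gamma/2)^{-1/4}+\sqrt{60HD/L}\Big)\le\sqrt E\,\Big(1-\frac{\gamma}{11}+\frac{\gamma}{12}\Big)<\sqrt E.$$
Since $\xi\ge0$, we have $\langle\xi-\Delta,x\rangle\ge E-\langle\Delta,x\rangle>0$. By (2), the optimal gain of $\mathbf M_\lambda$ exceeds $g$. So $\mathbf M_\lambda$ is confusing, which contradicts the feasibility of $\eta_0$. □

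**Proof of Corollary 11:** The first inequality holds because the smaller class has fewer confusing models. For the second, $\Gamma_v$ is nondecreasing and positively homogeneous in $v$. Two applications of Theorem 10 give
$$K^{\mathrm{un}}\le(1+\gamma)\rho\,\Gamma_{\sigma^2}+NL\le(1+\gamma)^2\rho K^{\mathrm{kd}}+3\rho NL.$$

For sharpness, take the MDP in the proof of Proposition 9, with any fixed real $\ell\ge1$, and let $\theta\to0$. The only pair outside $\mathcal C^\star$ is the worse action $c$, so $\Gamma_v=2v(c)/\Delta(c)\to\infty$. Here $\sigma^2(c)=1/4$ and $\mathrm{Var}_{p(c)}(h)=(\frac14-\theta^2)\ell^2$, so the hypothesis holds with $\rho=1+\ell^2$. By Theorem 10, $K^{\mathrm{un}}/K^{\mathrm{kd}}\to1+\ell^2$. □
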